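# Undecidable Robustness of Lie Algebra Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity of a linear convolutional layer to noise can be read off from its Fourier symbol. We ask whether the same holds for the Lie algebra convolution (L-conv) of Dehmamy et al. on a non-abelian group. A single linear L-conv layer labels an input by minimizing its mean square loss. For rational weights on translation groups and $SO(2)$, the Lipschitz constant of this map is algebraic or infinite, and can be computed. We show that on $SO(3)$ and $SE(2)$ the constants that occur are exactly the lower semicomputable numbers, and that no algorithm distinguishes the constant $1$ from the constant $\infty$. The proof stores any number of integer unknowns in one spin. Three questions about the associated field theories are also undecidable: (1) the existence of a mass gap on $SO(3)$, (2) the positivity of a polynomial in the three spin operators, and (3) the solvability of the Euler–Lagrange equation with nonzero input on $SO(4)$.

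## 1 Introduction

Equivariant networks build a symmetry group into their linear layers (Cohen & Welling, 2016; Kondor & Trivedi, 2018). Dehmamy et al. (2021) replaced the group by its Lie algebra. Their layer, L-conv, is a first-order differential operator with finitely many weights. They read its loss as the action of a free field theory, and proposed the Euler–Lagrange equation of that action as a criterion for robustness to noise.

This raises a question that we have not found in the literature: *given the weights of an L-conv layer, can one tell whether it is robust?* The usual quantitative measure is the Lipschitz constant. For a linear CNN layer it is the largest singular value of the Fourier symbol (Sedghi et al., 2019). Nonlinearities make the computation NP-hard (Virmaux & Scaman, 2018), but an L-conv layer is linear.

One might expect an equally simple answer on $SO(3)$. The layer splits into one finite matrix for each spin $\ell$, with entries that are explicit functions of $\ell$ and one more index $k$. Undecidability for such operators is usually derived from Hilbert's tenth problem by spending one commuting index on each unknown (Denef & Lipshitz, 1984; Kieu, 2003). No such reduction is known with two unknowns.

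We show that two indices nevertheless suffice. A single spin can single out many values of $k$, and one non-commuting generator can combine them. We prove the following.

- On $SO(3)$ and $SE(2)$, the Lipschitz constants of single L-conv layers with rational weights are exactly the lower semicomputable numbers. For a fixed number of channels, it is undecidable whether the constant is $1$ or $\infty$.
- On the abelian groups worked out by Dehmamy et al., the constant is algebraic or infinite, and computable.
- Positivity in the enveloping algebra of $\mathfrak{su}(2)$ is undecidable. So is the mass gap of a linear L-conv network on $SO(3)$.
- On $SO(4)$, it is undecidable whether any nonzero input meets the Euler–Lagrange criterion.

The closest earlier result is that of Chabaud et al. (2024). They show that boundedness from below is undecidable for polynomial bosonic Hamiltonians of degree 10, using Kieu's encoding with one mode per unknown. We need only two modes, at the price of a large fixed degree. Mehta et al. (2023) proved that positivity is undecidable in tensor products of free algebras, and Cubitt et al. (2015) proved that the spectral gap is undecidable for interacting spin lattices. Our systems are free fields on a three-dimensional group.

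On the positive side, Schmüdgen (2006) gives certificates for strictly positive elliptic elements of enveloping algebras. L'Innocente & Macintyre (2008) expect the theory of linear *equations* in finite-dimensional $\mathfrak{sl}_2$-modules to be decidable, assuming conjectures about curves. Our results on $SO(3)$ concern inequalities and are consistent with this. The form of Theorem 1 follows the description of the entropies of subshifts by Hochman & Meyerovitch (2010).

## 2 Background

We recall the layer and its loss, then the facts about spins and computability that the proofs use.

**Notations.** The integer $a\ge0$ indexes problem instances. Norms are $L^2$ norms or operator norms. The letter $C$ denotes a positive integer that may change from line to line, but never depends on $a$ or on the spin. A complex channel is a pair of real channels, so weights in $\mathbb Q(i)$ count as rational.

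**L-conv.** Let $G$ be a connected unimodular Lie group with Lie algebra basis $L_i$, and put $\hat L_if(g)=\partial_tf(ge^{tL_i})|_{t=0}$. Let $\mathcal D$ be the space of smooth functions all of whose $\hat L$-derivatives lie in $L^2(G)$. With repeated indices summed, an L-conv layer is

$$Q[\phi]=W^0\big[1+\bar\epsilon^i\hat L_i\big]\phi=W^0\phi+W^i\hat L_i\phi,\qquad W^i=W^0\bar\epsilon^i. \tag{1}$$

If $W^0$ has full row rank, the matrices $W^i$ are unrestricted. An arbitrary first-order system is a product of two layers: the first appends zero channels, and the second writes the derivative terms into them.

**Loss and robustness.** Dehmamy et al. (Sec. 6) concatenate input and label channels into $\phi=[f|y]$ and use the loss

$$I[\phi]=\|Q[\phi]\|^2=\|Q_ff+Q_yy\|^2 .$$

Its Euler–Lagrange (EL) equation is $Q^*Q\phi=0$, which on $\mathcal D$ is equivalent to $Q\phi=0$.

We call $Q$ *well-posed* if $Q_y$ is square and bijective on labels with entries in $\mathcal D$. Each input then has exactly one label that satisfies the EL equation, namely the minimizer $Pf=-Q_y^{-1}Q_ff$. We measure robustness by

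$$\operatorname{Lip}(Q)=\sup_{f\ne0}\frac{\|Pf\|}{\|f\|}\in[0,\infty].$$

**Spin representations.** On $SO(3)$, take the standard basis and put

$$J=-i\hat L_3,\qquad X=-i\hat L_1,\qquad \Lambda=-\big(\hat L_1^2+\hat L_2^2+\hat L_3^2\big),\qquad \Omega=\Lambda+a+2 .$$

The space $L^2(G)$ is a sum of copies of the representations $V_\ell$, $\ell=0,1,2,\dots$, so operator norms are suprema over $\ell$. On $V_\ell$ we have $\Lambda=\ell(\ell+1)$, and $Je_k=ke_k$ for an orthonormal basis $e_{-\ell},\dots,e_\ell$. A family of operators on the $V_\ell$ with norms at most $\Omega^C$ acts on $\mathcal D$. Since $\Omega\ge2$, constant factors can be absorbed into powers of $\Omega$.

The kernel of $X$ in $V_\ell$ is spanned by a unit vector $\psi$. Let $\Pi$ be the projection onto $\psi$, and let $q(k)=|\langle e_k,\psi\rangle|^2$. The function $\langle\psi,e^{i\theta J}\psi\rangle$ is the Legendre polynomial $P_\ell(\cos\theta)$. Its classical Fourier expansion gives

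$$q(k)=4^{-\ell}\binom{\ell+k}{(\ell+k)/2}\binom{\ell-k}{(\ell-k)/2}\quad\text{if } k\equiv\ell \pmod 2,$$

and $q(k)=0$ otherwise. Since $\binom{2j}{j}\ge4^j/(2j+1)$, the nonzero values lie in $[(\ell+1)^{-2},1]$. Section 3 uses only two weaker facts, which will also hold for $SE(2)$.

- **(Q1)** $q\ge0$ is supported on integers of one parity.
- **(Q2)** If $\ell$ and $k\in[0,\ell]$ are even, then $q(k)\ge(\ell+1)^{-4}\max(1,\sup q)$.

We also allow the half-integer spins of $SU(2)$. There $X$ is invertible, and we set $\Pi=0$ and $q=0$.

**Computability.** A sequence $\alpha_a\in[0,\infty]$ is *uniformly lower semicomputable* if the set of pairs $(a,r)$ with $r\in\mathbb Q$ and $r<\alpha_a$ is computably enumerable. A single number is lower semicomputable if the constant sequence is. We write HALT for the halting set.

We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem (see Davis, 1973). Every computably enumerable set of integer tuples has the form $\{b: p(b,z)=0\text{ for some integer tuple }z\}$, where $p$ is an integer polynomial.

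## 3 Lipschitz constants of L-conv

**Theorem 1** (All possible constants). *Let $G$ be $SO(3)$ or $SE(2)$, and let $\alpha_a\in[1,\infty]$ be uniformly lower semicomputable. There are well-posed L-conv layers $Q_a$, all of one size and with rational weights computable from $a$, such that*

$$\operatorname{Lip}(Q_a)=\alpha_a\qquad\text{for every }a.$$

*Conversely, $\operatorname{Lip}(Q)$ is lower semicomputable for every well-posed layer $Q$ with rational weights.*

*Proof.* On $SO(3)$, Lemmas 1–3 build an operator from the generators whose norm tends to $\alpha_a$ along a sequence of spins. Lemma 4 turns it into one layer. The changes for $SE(2)$ are in SI A.

For the converse, let $\|\cdot\|_\nu$ be the sum of the norms of all derivatives of order at most $\nu$. By the open mapping theorem there are integers $c,\nu$ with $\|y\|\le c\|Q_yy\|_\nu$. Applied to $y-Pf$, this gives

$$\|Pf\|\ge\|y\|-c\,\|Q[f|y]\|_\nu ,$$

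with equality at $y=Pf$. So $\operatorname{Lip}(Q)$ is the supremum of the right side divided by $\|f\|$, over any dense set of pairs with $f\neq0$. Take rational polynomials in the matrix entries of $g$, multiplied for $SE(2)$ by a Gaussian in the translation part. These quotients are uniformly computable. ∎

**Corollary 1.** *On each of $SO(3)$ and $SE(2)$:*

1. *For a fixed number of channels, no algorithm distinguishes $\operatorname{Lip}(Q)=1$ from $\operatorname{Lip}(Q)=\infty$.*
2. *For a suitable computable family of layers, the set $\{a:\operatorname{Lip}(Q_a)<\infty\}$ is $\Sigma^0_2$-complete.*
3. *The constants of rational well-posed layers are exactly the lower semicomputable numbers in $[0,\infty]$. In particular, Chaitin's halting probability is one of them.*

*Proof.* For 1, let $\alpha_a=\infty$ on HALT and $\alpha_a=1$ elsewhere. For 2, let $\alpha_a$ be one plus the size of the $a$-th computably enumerable set; finiteness of that set is $\Sigma_2^0$-complete. For 3, rescale $Q_f$ by a rational number. ∎

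### 3.1 Encoding a Diophantine equation in one spin

**Lemma 1** (A quotient of polynomials). *There are $n\ge2$ and $A,B\in\mathbb Z[a,x_1,\dots,x_n]$ with $A\ge0$, $B\ge1$ and*

$$\alpha_a=\sup_{x\in\mathbb Z^n}\frac{A(a,x)}{B(a,x)} .$$

*Proof.* By DPRM there is a polynomial $p(a,u,v,z)$ that has an integer zero $z$ exactly when $u^2/(1+v^2)<\alpha_a$. Put $x=(u,v,z)$ and

$$A=u^2,\qquad B=1+v^2+u^2p^2 .$$

If $p\ne0$, then $A/B<1\le\alpha_a$. If $p=0$, then $A/B=u^2/(1+v^2)<\alpha_a$. Numbers of this form are dense in $[0,\infty)$. ∎

Next we make one number $\Lambda$ determine $n+1$ integers, namely those nearest to $\Lambda^{1/3},\Lambda^{1/9},\dots$. Each exceeds the cube of the next by an amount that can be prescribed. Mills (1947) used nested cubes in this way to store a sequence of primes in one real number.

For $\mathbf k=(k_1,\dots,k_{n+1})$ define

$$x_j(\mathbf k)=\tfrac12\big(k_j-k_{j+1}^3\big),\qquad 1\le j\le n .$$

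Let $d$ bound the degrees in $\mathbf k$ of $A(a,x(\mathbf k))$ and $B(a,x(\mathbf k))$, and set

$$K=3^{n+1}(n+1)(d+4),\qquad N=(n+1)(2K+3)+1 .$$

For $1\le j\le n+1$ and $F\in\{A,B\}$ put

$$w_j(k)=\Big(1+\big(k^{3^j}-\Lambda\big)^2\Big)^{-K},\qquad S_F=\sum_{\mathbf k}F\big(a,x(\mathbf k)\big)\prod_{j=1}^{n+1}q(k_j)\,w_j(k_j). \tag{2}$$

**Lemma 2** (One spin selects any tuple).

1. *For every spin, $S_A,S_B\ge0$. If $\alpha_a<\infty$, then $S_A\le\alpha_aS_B$.*
2. *For every $a$ and $x\in\mathbb Z^n$, there are integer spins $\ell\to\infty$ along which $S_A/S_B\to A(a,x)/B(a,x)$ and $S_B\ge\Lambda^{1-N}$.*

*Proof.* By (Q1), every $\mathbf k$ of nonzero weight has $x(\mathbf k)\in\mathbb Z^n$. So part 1 holds term by term.

For part 2, let $t\to\infty$ through even integers. Implied constants may depend on $a$ and $x$. Define even integers

$$k^*_{n+1}=t,\qquad k_j^*=(k^*_{j+1})^3+2x_j ,$$

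so that $x(\mathbf k^*)=x$. Let $\ell$ be an even integer within $1$ of $(k_1^*)^{3/2}$. Then $\Lambda\sim t^{3^{n+1}}$, and $0\le k_j^*\le\ell$ for large $t$.

Put $r_j=\Lambda^{3^{-j}}$. From $r_1^3-(k_1^*)^3=O(\ell)$ we get $r_1-k_1^*=O(\ell^{-1/3})$. Inductively,

$$r_{j+1}^3-(k_{j+1}^*)^3=r_j-k_j^*+2x_j=O(1),$$

which gives $r_{j+1}-k_{j+1}^*=O(t^{-2})$. Hence $|r_j-k_j^*|=O(1/t)$ for all $j$.

Fix $j$ and write $\gamma=3^j$. Since $\gamma$ is odd, every real $k$ satisfies

$$|k^\gamma-\Lambda|\ge\tfrac12\,r_j^{\gamma-1}|k-r_j| .$$

At $k_j^*$ we have instead $1+((k_j^*)^\gamma-\Lambda)^2=O(r_j^{2\gamma-2}t^{-2})$. Therefore

$$w_j(k)/w_j(k_j^*)=O\big((t|k-r_j|)^{-2K}\big).$$

Every integer other than $k_j^*$ is at distance at least $\tfrac12$ from $r_j$. Together with (Q2), this yields

$$\sum_{k\ne k_j^*}(1+|k|)^d\,q(k)w_j(k)=O\big(\ell^{d+4}t^{-2K}\big)\,q(k_j^*)w_j(k_j^*).$$

Let $\omega=\prod_jq(k_j^*)w_j(k_j^*)$. Since $F(a,x(\mathbf k))=O\big(\prod_j(1+|k_j|)^d\big)$, separating the term $\mathbf k^*$ in (2) gives

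$$S_F=\omega\Big(F(a,x)+O\big(\ell^{(n+1)(d+4)}t^{-2K}\big)\Big)=\omega\big(F(a,x)+O(t^{-K})\big).$$

This proves the limit. Finally $S_B\ge\omega$, and for large $t$ we have $q(k_j^*)\ge\Lambda^{-3}$ and $w_j(k_j^*)\ge\Lambda^{-2K}$. ∎

The sums (2) run over $n+1$ independent indices, while $V_\ell$ has only one. The projection $\Pi$ supplies the others, because

$$\Pi\,h(J)\,\Pi=\Big(\sum_kq(k)h(k)\Big)\Pi . \tag{3}$$

Let $\mathcal U$ be the algebra of polynomials in $a$ and the $\hat L_i$ over $\mathbb Q(i)$. A *denominator* is an element $h(J,\Lambda,a)$ or $h(X,\Lambda,a)$, where $h$ is a rational polynomial that is at least $1$ on $\mathbb R\times[0,\infty)^2$. Let $\mathcal R$ be the algebra generated by $\mathcal U$ and the inverses of denominators.

**Lemma 3** (From sums to operators). *Put $\sigma_F=\Omega^NS_F$. There are $T_A,T_B\in\mathcal R$ such that, for every $a$ and every spin, $\|T_F-\sigma_F\Pi\|\le\tfrac12$ and $R=T_A(1+T_B)^{-1}$ satisfies*

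$$\Big\|R-\frac{\sigma_A}{1+\sigma_B}\,\Pi\Big\|\le\Omega^{-2}. \tag{4}$$

*Consequently $\|R\|\le\alpha_a+\Omega^{-2}$ on every $V_\ell$, and $\limsup\|R\|=\alpha_a$ as $\ell\to\infty$ through integers.*

*Proof.* For an integer $s$ to be chosen, let $E=(1+\Omega^sX^2)^{-1}$. The nonzero eigenvalues of $X$ have modulus at least $\tfrac12$, so $\|E-\Pi\|\le4\Omega^{-s}$. Expand $F(a,x(\mathbf k))=\sum_\beta F_\beta(a)\mathbf k^\beta$ and define

$$T_F=\Omega^N\sum_\beta F_\beta(a)\;E\prod_{j=1}^{n+1}\Big(J^{\beta_j}w_j(J)\,E\Big). \tag{5}$$

By (3), replacing every $E$ by $\Pi$ turns (5) into $\sigma_F\Pi$. Both $E$ and $\Pi$ are contractions, and all other factors are bounded by powers of $\Omega$ that do not involve $s$. Replacing one factor at a time, we find a $C$ independent of $s$ with

$$\sigma_F\le\Omega^C,\qquad\|T_F-\sigma_F\Pi\|\le\delta:=\Omega^{C-s}.$$

Take $s=2C+4$, so that $\delta\le\tfrac12$. The inverse of $1+\sigma_B\Pi$ is a contraction. Hence $1+T_B$ has an inverse of norm at most $2$, and the two inverses differ by at most $2\delta$. The left side of (4) is therefore at most $2\delta+2\delta\sigma_A\le\Omega^{-2}$.

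The last assertions follow from Lemmas 1 and 2, since $\sigma_B\ge\Omega\to\infty$ along each sequence in Lemma 2. ∎

## 4 Implementation as a single layer

Rational expressions can be written as linear systems by adding variables. This is the standard realization procedure (see Helton et al., 2006). Here the added variables become label channels, so we must also keep them from changing the Lipschitz constant.

A *realization* of an operator $T$ is a first-order system $Q_ff+Q_yy=0$ with one input channel and coefficients in $\mathbb Q(i)[a]$, subject to two conditions:

- $Q_y$ is square, and $\|Q_y^{-1}\|\le\Omega^C$ on every $V_\ell$.
- One label channel $y_{\rm out}$ of the solution equals $Tf$.

Scalars and the $\hat L_i$ have realizations. Sums and products are realized by block triangular systems.

Suppose $T$ has a realization and $\|T^{-1}\|\le\Omega^C$. Then $T^{-1}$ is realized by the system

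$$Q_fz+Q_yy=0,\qquad y_{\rm out}=f$$

in the unknowns $(z,y)$, with output $z$. Indeed, for any right-hand sides $(b,b')$, eliminating $y$ leaves $Tz=b'-(Q_y^{-1}b)_{\rm out}$, which has a unique solution with the required bound. In particular,

$$\tilde R=(1-\Omega^{-1})R$$

has a realization.

**Lemma 4** (Silent auxiliary channels). *The operator $\tilde R$ has a realization $Q_a$ that is a well-posed L-conv layer with $\operatorname{Lip}(Q_a)=\alpha_a$.*

*Proof.* In a given realization of $\tilde R$, the whole label has norm at most $\Omega^C\|f\|$. Let $M=C+1$, and fix a rational $\varepsilon>0$ with $(4M+1)\varepsilon^2\le\tfrac12$. Since $\Omega$ is central, we may realize $\tilde R$ in three stages.

1. Apply $\Omega^{-1}$ a total of $M$ times. A step with input $z'$ adds channels $z$ and $z_i$, with equations $z_i=\hat L_iz$ and $(a+2)z-\sum_i\hat L_iz_i=z'$. In the first step, the right side is $\varepsilon f$.
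2. Apply the given realization of $\tilde R$.
3. Apply $\Omega$ a total of $M$ times. A step with input $z$ adds the channels $z_i=\hat L_iz$ and $(a+2)z-\sum_i\hat L_iz_i$. In the last step, the latter channel is divided by $\varepsilon$.

The final channel is $\tilde Rf$. To bound the others on $V_\ell$, use $\sum_i\|\hat L_iz\|^2\le\Omega\|z\|^2$. The total squared norms contributed by the three stages are at most

$$2M\varepsilon^2\Omega^{-1}\|f\|^2,\qquad \varepsilon^2\Omega^{-1}\|f\|^2,\qquad 2M\varepsilon^2\Omega^{-1}\|\tilde Rf\|^2 .$$

Hence

$$\|\tilde Rf\|^2\le\|Pf\|^2\le\|\tilde Rf\|^2+\frac1{2\Omega}\max\big(\|f\|,\|\tilde Rf\|\big)^2. \tag{6}$$

The lower bound and Lemma 3 give $\operatorname{Lip}(Q_a)\ge\alpha_a$. If $\alpha_a<\infty$, then $\alpha_a\ge1$ and $\Omega\ge2$ give

$$\|\tilde R\|\le\alpha_a(1-\Omega^{-1})(1+\Omega^{-2})\le\alpha_a\Big(1-\frac1{2\Omega}\Big).$$

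The right side of (6) is then at most $\alpha_a^2\|f\|^2$.

On $V_0$ the operator $Q_y$ is the label block of $W^0$, so this block is invertible. Thus $W^0$ has full row rank, and the system has the form (1). ∎

This proves Theorem 1 for $SO(3)$. The input occurs in just one equation and is not differentiated. After rescaling that equation we may assume $Q_f=-\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector.

**Discretized space.** An implementation keeps only the spins up to some cutoff. Its Lipschitz constant is then the norm of a finite matrix, and it increases to $\operatorname{Lip}(Q)$ with the cutoff. By Corollary 1, no cutoff computable from the weights always shows whether $\operatorname{Lip}(Q)>2$.

## 5 Relation to other architectures

**CNN.** The explicit examples of Dehmamy et al. are translations, planar rotations, and planar rotations with scaling. These behave like ordinary convolutions.

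**Proposition 1** (Abelian examples). *Let $G$ be $\mathbb R^n$ or $\mathbb R^n\times SO(2)$ with its standard generators. For a well-posed layer with rational weights, $\operatorname{Lip}(Q)$ is algebraic or infinite, and can be computed exactly.*

*Proof.* The Fourier transform turns $Q$ into a matrix that is affine in $\xi\in\mathbb R^n$ and $k\in\mathbb Z$. Injectivity of $Q_y$ implies that $\det Q_y(\cdot,k)$ is not identically zero for any integer $k$. So $\operatorname{Lip}(Q)=\sup_{k\in\mathbb Z}h(k)$, where

$$h(k)=\sup\big\{\|Q_y(\xi,k)^{-1}Q_f(\xi,k)\|:\ \det Q_y(\xi,k)\ne0\big\}.$$

As a function of real $k$, with values in $[0,\infty]$, $h$ is semialgebraic over $\mathbb Q$. It is therefore monotone on each side of a bounded interval, which can be found by Tarski's quantifier elimination. The supremum is the largest of finitely many values of $h$ and its two limits at infinity. Each of these is algebraic or infinite, and is computed by the same procedure. For $\mathbb R^n$, omit $k$. ∎

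**Networks on larger groups.** The existence part of Theorem 1 holds on every connected unimodular $G$ that contains $SO(3)$ or $SU(2)$. Use only the three generators of that subgroup. The space $L^2(G)$ splits into copies of the $V_\ell$, including all integer spins, and our estimates allow half-integer spins. Moreover $Q_y^{-1}$ is a convolution with distributions on the compact subgroup, so it preserves $\mathcal D$. This covers $SE(3)$, the Lorentz group, and every non-abelian compact connected Lie group.

## 6 Group invariant loss

We now view the loss as the action of a field theory. In Corollary 2 and Theorem 2 we use the sequence with $\alpha_a=\infty$ on HALT and $\alpha_a=1$ elsewhere.

**Mass gap and stability.** The gap of a linear network $\mathcal N$ is $\inf_{\phi\neq0}\|\mathcal N\phi\|^2/\|\phi\|^2$.

**Corollary 2.** *On $SO(3)$:*

1. *There are computable linear L-conv networks of fixed depth and width whose gap is $0$ if $a\in\mathrm{HALT}$, and at least $\tfrac13$ otherwise.*
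2. *Let $Q_y$ be the label block of $Q_a$. The first-order action $\|Q_y^*z\|^2-\mu\|z_1\|^2$ is unbounded below for every $\mu>0$ if $a\in\mathrm{HALT}$. Otherwise it is nonnegative for $\mu=1$.*

*Proof.* For 1, choose $C$ with $\|Q_y^{-1}\|\le\Omega^C$ and let $\mathcal N[f|y]=\big(\Omega^CQ_a[f|y],\,f\big)$. This is a product of a fixed number of first-order systems. If $\alpha_a=1$, then $\|y\|\le\|f\|+\|\Omega^CQ_a\phi\|$, so $\|\phi\|^2\le3\|\mathcal N\phi\|^2$. If $\alpha_a=\infty$, take $y=Pf$ with $\|Pf\|/\|f\|$ large.

For 2, taking adjoints on each $V_\ell$ gives

$$\alpha_a=\sup_\ell\|Q_y^{-1}\mathbf e_1\|=\sup_\ell\|\mathbf e_1^*(Q_y^*)^{-1}\| .$$

So $\alpha_a$ is the best constant in $\|z_1\|\le\alpha_a\|Q_y^*z\|$. A quadratic action that takes a negative value is unbounded below. ∎

**Positivity for a single spin.** If higher derivatives are allowed, one complex channel is enough.

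**Theorem 2** (Positivity is undecidable). *There are Hermitian elements $H_a$ of the enveloping algebra of $\mathfrak{su}(2)$, of bounded degree and with coefficients in $\mathbb Q(i)$ that are polynomial in $a$, with the following property. If $a\notin\mathrm{HALT}$, then $H_a\ge0$ on $V_\ell$ for all $\ell\in\frac12\mathbb N$. If $a\in\mathrm{HALT}$, its lowest eigenvalue tends to $-\infty$ along a sequence of integer spins.*

*Proof.* We first clear denominators by Ore's method. We claim that for all $T\in\mathcal R$ and $u\in\mathcal U$ there is a product $D$ of denominators with $TuD\in\mathcal U$.

Consider $T=h(J)^{-1}$, suppressing the central variables. Write $u=\sum_\nu u_\nu$ as a finite sum with $[J,u_\nu]=\nu u_\nu$ and $\nu\in\mathbb Z$. Then

$$h(J)^{-1}u_\nu\,h(J+\nu)=u_\nu ,$$

so $D=\prod_\nu h(J+\nu)$ works. The same argument applies to $X$, and the claim is trivial for $T\in\mathcal U$. It passes to a product $T_1T_2$ by treating $T_2u$ first. It passes to a sum by choosing $D$ for $T_1u$ and then $D'$ for $T_2(uD)$. This proves the claim.

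Now let $Z=1+T_B-T_A$, choose $D$ with $ZD\in\mathcal U$, and put

$$H_a=D^*(ZD)+(ZD)^*D=D^*(Z+Z^*)D .$$

By Lemma 3, $Z$ is within distance $1$ of $1+(\sigma_B-\sigma_A)\Pi$.

If $a\notin\mathrm{HALT}$, then $\sigma_A\le\sigma_B$. So $Z+Z^*\ge0$, and hence $H_a\ge0$.

If $a\in\mathrm{HALT}$, choose $x$ with $A(a,x)>2B(a,x)$. Along the spins given by Lemma 2, we have $\sigma_B-\sigma_A\to-\infty$. The vector $v=D^{-1}\psi$ has norm at most $1$, and

$$\langle v,H_av\rangle=2\operatorname{Re}\langle\psi,Z\psi\rangle\to-\infty. \qquad ∎$$

In Schwinger's representation, the Fock space of two bosonic modes is $\bigoplus_{\ell\in\frac12\mathbb N}V_\ell$, and the spin operators are quadratic in the modes. So boundedness from below is undecidable for number-conserving polynomial Hamiltonians in two modes.

It is known that positive elements of this algebra need not be sums of squares (see Schmüdgen, 2006). Theorem 2 shows that no computably enumerable system of certificates can cover them all, since such a system would enumerate the complement of HALT.

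**The Euler–Lagrange equation.** The criterion of Dehmamy et al. asks for exact solutions. For a network that is not well-posed, even their existence is undecidable once there are two spins. The encoding is now Gödel's $\beta$-function (Gödel, 1931), with the bound $|k'|\le\ell'$ selecting the remainder.

**Theorem 3** (Exact solutions). *On $SO(4)$ there are computable two-layer linear L-conv networks of fixed width whose EL equation has a solution $[f|y]$ with $f\ne0$ if and only if $a\in\mathrm{HALT}$.*

*Proof.* The Lie algebra is a sum of two copies of $\mathfrak{su}(2)$, and we mark the second by primes. The irreducible representations are $V_\ell\otimes V_{\ell'}$ with $\ell+\ell'\in\mathbb Z$. Let $p(a,x_1,\dots,x_n)$ have an integer zero exactly when $a\in\mathrm{HALT}$, and put

$$F(\mathbf k')=p\Big(a,\tfrac12(k_1'-k_{n+1}'),\dots,\tfrac12(k_n'-k_{n+1}')\Big)^2=\sum_\beta F_\beta\,\mathbf k'^\beta .$$

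For $1\le j\le n+1$ define

$$Y_j=(1+j\Lambda')J+J',\qquad\Gamma_j=Y_j(Y_j+1)-\Lambda .$$

Let $\Pi_j$ be the orthogonal projection onto $\ker\Gamma_j$, and let $\Pi_0$ be the one onto $\ker(X^2+X'^2)$. As in (3),

$$T_F:=\sum_\beta F_\beta\,\Pi_0\prod_{j=1}^{n+1}\big(J'^{\beta_j}\Pi_j\Pi_0\big)=S_F\,\Pi_0,\qquad S_F=\sum F(\mathbf k')\prod_jq_\ell(k_j)\,q_{\ell'}(k_j').$$

The last sum runs over the tuples in which each $(k_j,k_j')$ is a zero of $\Gamma_j$. Define $T_1$ and $S_1$ in the same way from the constant polynomial $1$. Consider the equations

$$f=T_1z,\qquad T_Fz=0 .$$

In a finite-dimensional representation, $u$ is the projection of $z$ onto the kernel of a Hermitian $\Gamma$ exactly when $\Gamma u=0$ and $z-u=\Gamma h$ for some $h$. Add label channels for $z$, for every such $u$ and $h$, and for their derivatives. The equations become a first-order system of fixed size, hence a two-layer network. It has a solution with $f\ne0$ exactly when $S_1>0$ and $S_F=0$ for some $(\ell,\ell')$.

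If these two conditions hold, then $F$ vanishes at a tuple of positive weight. Its entries $k_j'$ are integers of one parity, so $p$ has an integer zero.

Conversely, let $x$ be an integer zero and put $x_{n+1}=0$. Choose a positive multiple $\ell'$ of $2\cdot n!$ with $\ell'\ge2\max_j|x_j|$. The numbers $b_j=1+j\Lambda'$ are odd, pairwise coprime, and larger than $2\ell'$. By the Chinese remainder theorem, there is an even $\ell\ge\ell'$ with $\ell\equiv2x_j\pmod{b_j}$ for all $j$.

A pair $(k,k')$ of positive weight has even entries. It is a zero of $\Gamma_j$ when $b_jk+k'$ equals $\ell$ or $-\ell-1$, and parity excludes the second value. Since $|k'|\le\ell'$, the only possibility is

$$k'=2x_j,\qquad k=(\ell-2x_j)/b_j .$$

This $k$ is even and lies in $[0,\ell]$, so the pair does have positive weight. Thus exactly one tuple contributes, and $S_1>0=S_F$. ∎

## 7 Conclusion and Discussions

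The robustness of an L-conv layer depends sharply on the group. For translations and planar rotations it is governed by a computable algebraic number. For rotations in space, and for rigid motions of the plane, it is as complicated as a quantity approximable from below can be. A single linear layer already shows this behavior.

These are worst-case statements. Our layers are very wide and highly structured, and we claim nothing about typical trained weights. The results do show that a robustness certificate valid at all resolutions must restrict the weights or sometimes give no answer.

We leave three questions open. The first is the smallest width at which undecidability appears. The second is the case of the two-dimensional torus, which Proposition 1 does not cover. The third is whether Theorem 3 holds on $SO(3)$. Our one-spin encoding is only approximate, and the expectation of L'Innocente & Macintyre suggests that the exact problem is decidable there.

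# Supplementary Information

## A Extended proofs: Theorem 1 for $SE(2)$

**Representations.** Let $\hat L_3$ generate rotations and $\hat L_1,\hat L_2$ translations. Define $J$ and $X$ as before, and put

$$\Lambda=-\big(\hat L_1^2+\hat L_2^2\big),\qquad\Omega=\Lambda+a+2,\qquad\langle J\rangle=(1+J^2)^{1/2}.$$

By the Plancherel theorem, $L^2(G)$ is a direct integral over $r>0$ of copies of $L^2(S^1)$, with measure $r\,dr$. On each copy,

$$J=-i\partial_\theta,\qquad X=r\sin\theta,\qquad\Lambda=r^2,\qquad e_k=e^{ik\theta}.$$

The operators $J$ and $X^2$ preserve the parity of $k$. A *block* is a value of $r$ together with a parity, and blocks take the place of spins. Constants $C$ are independent of $a$ and of the block.

The space $\mathcal D$ consists of the $f$ with $\Omega^\nu\langle J\rangle^\nu f\in L^2$ for all $\nu$. We say that a family $T$ has *order* at most $m\ge0$ if, for every integer $\nu\ge0$,

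$$\|\langle J\rangle^\nu T\langle J\rangle^{-\nu-m}\|\le\Omega^{C_\nu}.$$

Families of finite order form an algebra that acts on $\mathcal D$ and contains the $\hat L_i$. A function of $J$ bounded by a power of $\Omega$ has order $0$. So does multiplication by a function of $\theta$ each of whose derivatives, including the zeroth, is bounded by a power of $\Omega$.

**A rank-one operator.** Put

$$E_0=\Omega^s\Lambda\big(1+\Omega^{2s}X^2\big)^{-1},\qquad b=\Omega^sr,\qquad\rho=\frac{\sqrt{1+b^2}-1}{\sqrt{1+b^2}+1}.$$

The Fourier series of $(1+b^2\sin^2\theta)^{-1}$ is a Poisson kernel. It shows that within a block

$$(E_0)_{kk'}=\frac{rb}{\sqrt{1+b^2}}\;\rho^{|k-k'|/2}.$$

Since $1-b/\sqrt{1+b^2}\le1/b$ and $1-\rho\le2/b$, we obtain

$$|(E_0)_{kk'}-r|\le\Omega^{-s}\big(1+|k-k'|\big)\le\Omega^{-s}(1+|k|)(1+|k'|).$$

Let $E=\langle J\rangle^{-2}E_0\langle J\rangle^{-2}$, and let $\psi(k)=\sqrt r/(1+k^2)$ on the block. The Hilbert–Schmidt bound gives

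$$\|E-\psi\psi^*\|\le\Omega^{-s}\sum_{k\in\mathbb Z}\frac{(1+|k|)^2}{(1+k^2)^2}.$$

Let $\Pi$ be the projection onto $\psi$.

**Lemmas 2 and 3.** Set $q(k)=\psi(k)^2$. Then (Q1) holds in every block, and (Q2) holds in the even block with $r^2=\ell(\ell+1)$, for $\ell\ge2$. The sums (2) converge absolutely and are continuous in $r$. The proof of Lemma 2 applies unchanged, with these even blocks as the sequence.

Define $T_F$ by (5) with the new $E$. We have $\|\psi\|^2\le\Omega^C$. We also have $\|J^{\beta_j}w_j(J)\|\le\Omega^C$, because $w_j(k)\le|k/2|^{-2K}$ for $|k|\ge2\Omega$. These constants do not involve $s$. The proof of Lemma 3 therefore gives (4), now with

$$\sigma_F=\Omega^N\|\psi\|^2S_F .$$

On the chosen even blocks $\|\psi\|^2\ge r\ge1$, so $\sigma_B\to\infty$ as before.

**Well-posedness.** The denominators we invert have inverses of order $0$. The operator $T_B$ is $\langle J\rangle^{-2}$ times an operator of order $0$, so $\|\langle J\rangle^\nu T_B^\nu\|\le\Omega^{C_\nu}$. The identity

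$$(1+T_B)^{-1}=\sum_{j<\nu}(-T_B)^j+(-T_B)^\nu(1+T_B)^{-1}$$

then shows that $(1+T_B)^{-1}$ has order $0$.

The constructions of Section 4 now give a system for $\tilde R$ in which $Q_y^{-1}$ has finite order. It is therefore well-posed, and all its channels have order at most some $m\ge1$.

**Lemma 4.** Precompose this system with

$$\chi=\Omega^{2m}\big(\Omega^{2m}+J^{2m}\big)^{-1}.$$

To realize $\chi$, solve $(\Omega^{2m}+J^{2m})z=f$. Use as channels the $J^jz$ for $j\le2m$, the words in $\hat L_1,\hat L_2$ applied to $z$ that are needed to form $\Omega^{2m}z$, and $\Omega^{2m}z$ itself. These channels are bounded by $\Omega^C\|f\|$, and $\|\langle J\rangle^m\chi\|\le\Omega^C$. So the whole label of the resulting system for $\tilde R\chi$ is bounded by $\Omega^C\|f\|$.

The three stages of Lemma 4, with $i\in\{1,2\}$, give (6) for $\tilde R\chi$. Since $\|\chi\|\le1$, the bound $\operatorname{Lip}(Q_a)\le\alpha_a$ follows as before.

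For the reverse bound, note that the unit vector $\hat\psi=\psi/\|\psi\|$ of the even block does not depend on $r$. Hence $\chi\hat\psi\to\hat\psi$ as $r\to\infty$. By (4),

$$\|\tilde R\chi\|\ge(1-\Omega^{-1})\Big(\frac{\sigma_A}{1+\sigma_B}\,\langle\hat\psi,\chi\hat\psi\rangle-\Omega^{-2}\Big).$$

The right side is continuous in $r$, and tends to $A(a,x)/B(a,x)$ along the sequence of Lemma 2. The essential supremum of $\|\tilde R\chi\|$ over $r$ is therefore at least $\alpha_a$.

Finally, set every $\hat L_i$ to zero. Each inverted denominator becomes a scalar that is at least $1$, and $1+T_B$ becomes $1$ because $E_0=0$. So the label block of $W^0$ is invertible, and the system has the form (1). ∎
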